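# A Short Proof of the Rationality Threshold for SIS Epidemics under Logit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a susceptible-infected-susceptible (SIS) model in which individuals use logit learning to decide whether to follow social distancing. Suppose that the basic reproduction number lies strictly between 1 and 2, and that ignoring the recommendation is strictly dominant in the absence of infection. Under an additional ordering of the payoffs, Maitra, Paarporn and Eksin showed that the disease-free equilibrium is locally asymptotically stable below an explicit rationality threshold and unstable above it. Their proof follows the equilibrium as rationality varies. We give a shorter proof that keeps rationality fixed and checks the sign of the learning dynamics at a single point. The only stability result it uses is the linearization theorem. With one further inequality, the same proof shows that the payoff ordering is unnecessary.

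## I. Introduction

An infection cannot invade a population in which enough individuals follow social distancing. When distancing is voluntary, the fraction who follow it depends on their incentives and on how accurately they respond to them. If the incentives favor ignoring the recommendation, errors in decision-making may protect the population.

Population games [1] provide a framework for studying such behavior. The authors in [2] let the payoffs depend on an evolving environment, and those in [3] coupled payoffs of this kind to an SIS epidemic under imitative learning. Recently, Maitra, Paarporn and Eksin [4] considered logit learning in the SIS model. Their principal result [4, Theorem 1], restated as Theorem 1 below, identifies the rationality level at which the disease-free equilibrium loses stability.

The proof in [4], which is the only one we are aware of, has two parts. The first uses the triangular form of the Jacobian to reduce stability to a comparison between the equilibrium cooperation level and a critical level. The second makes this comparison by following the equilibrium as rationality varies. It solves for the rationality at which the two levels agree, differentiates the equilibrium equation implicitly, and determines the signs of the resulting derivatives to show that the branch of equilibria is monotone. A triangular Jacobian and a monotone branch were also used for a resource model in [5, Theorem 3.1 and Proposition 3.1].

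In this paper we ask: *can the comparison be made without following the equilibrium?* We show that it suffices to check whether cooperation rises or falls at the critical level. We keep the triangular Jacobian and replace the whole second part of the proof by one line, equation (8). The quantity whose sign we check already appears in the proof of [4, Lemma 3], where it is used to find an endemic equilibrium. Our observation is that it also decides the stability of the disease-free equilibrium directly. No result of [4] is assumed.

Section II presents the model, and Section III describes its disease-free equilibria. Section IV contains the proof and then removes the payoff ordering. Section V gives a numerical example, and Section VI concludes.

## II. Coupled Infection and Learning Dynamics

We use the model and notation of [4]. The social state is $\mathbf z=(x,\mathtt I)\in[0,1]^2$. Here $\mathtt I$ is the infected fraction and $x$ is the fraction that *cooperates* by distancing, while the others *defect*. The payoff advantage of defection over cooperation is

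$$
\Delta\mathcal U(x,\mathtt I)=(1-\mathtt I)\big(x\delta_{TR1}+(1-x)\delta_{PS1}\big)+\mathtt I\big(x\delta_{TR0}+(1-x)\delta_{PS0}\big).
$$

As in [4], we assume throughout that $\delta_{TR1}>0$ and $\delta_{PS1}>0$, so that defection is strictly dominant at $\mathtt I=0$. The constants $\delta_{TR0}$ and $\delta_{PS0}$ are arbitrary real numbers.

With transmission rate $\beta>0$, recovery rate $\gamma>0$ and rationality $\sigma\in[0,\infty)$, the state evolves according to

$$
\dot x=\frac{1}{1+e^{\sigma\Delta\mathcal U(x,\mathtt I)}}-x, \tag{1}
$$

$$
\dot{\mathtt I}=\beta(1-x)\mathtt I(1-\mathtt I)-\gamma\mathtt I. \tag{2}
$$

This vector field is smooth on $\mathbb R^2$. The basic reproduction number is $\mathcal R_0:=\beta/\gamma$. The limiting case $\sigma=\infty$ is covered in Remark 1.

## III. Disease-Free Equilibrium Characterization

**Definition 1.** A *stationary logit equilibrium* (SLE) is a rest point of (1)–(2) in $[0,1]^2$. It is *disease-free* if $\mathtt I=0$.

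On the edge $\mathtt I=0$, equation (1) reads $\dot x=g(x)$, where

$$
g(x):=\frac{1}{1+e^{\sigma D(x)}}-x, \tag{3}
$$

$$
D(x):=x\delta_{TR1}+(1-x)\delta_{PS1}. \tag{4}
$$

Note that $D>0$ on $[0,1]$. The disease-free SLE are exactly the points $(x^*,0)$ with $x^*\in[0,1]$ and $g(x^*)=0$.

Suppose $1<\mathcal R_0<2$, and define the *critical cooperation level*

$$
h:=1-\frac{\gamma}{\beta}\in\Big(0,\frac12\Big).
$$

Equation (2) then becomes

$$
\dot{\mathtt I}=\beta\,\mathtt I\,\big(h-x-(1-x)\mathtt I\big). \tag{5}
$$

The rationality threshold of [4] is

$$
\sigma^{\mathtt{TH}}:=\frac{\ln\frac{\gamma}{\beta-\gamma}}{(1-\frac\gamma\beta)\delta_{TR1}+\frac\gamma\beta\delta_{PS1}}=\frac{1}{D(h)}\ln\frac{1-h}{h}>0. \tag{6}
$$

Equivalently,

$$
h=\frac{1}{1+e^{\sigma^{\mathtt{TH}}D(h)}}. \tag{7}
$$

## IV. Stability of the Disease-Free SLE and Impact of Rationality

We use the standard linearization theorem [6, Theorem 4.7]. It states that an equilibrium of a $C^1$ vector field is locally asymptotically stable (LAS) if every eigenvalue of the Jacobian there has negative real part, and unstable if some eigenvalue has positive real part.

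### A. LAS of $\mathbf z^*_{\mathtt{DFE}}$

The following is [4, Theorem 1], with existence and uniqueness of the equilibrium included in the statement.

**Theorem 1.** *Let $1<\mathcal R_0<2$ and $\delta_{TR1}\ge\delta_{PS1}>0$. For each $\sigma\ge0$ there is exactly one disease-free SLE $\mathbf z^*_{\mathtt{DFE}}=(x^*,0)$. It is LAS if $\sigma<\sigma^{\mathtt{TH}}$ and unstable if $\sigma>\sigma^{\mathtt{TH}}$.*

*Proof.* Fix $\sigma$. Since $D$ is nondecreasing, the first term of (3) is nonincreasing, so $g'\le-1$. As $g(0)>0>g(1)$, the function $g$ has exactly one zero $x^*\in(0,1)$. It is positive to the left of $x^*$ and negative to the right. Therefore

$$
\operatorname{sgn}(x^*-h)=\operatorname{sgn}g(h)=\operatorname{sgn}(\sigma^{\mathtt{TH}}-\sigma), \tag{8}
$$

where the second equality follows by comparing (3) at $x=h$ with (7), since $D(h)>0$.

By (3) and (5), the Jacobian at $(x^*,0)$ in the coordinates $(x,\mathtt I)$ is

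$$
\mathcal J=\begin{bmatrix} g'(x^*) & \ast\\ 0 & \beta(h-x^*)\end{bmatrix}.
$$

The eigenvalue $g'(x^*)$ is negative. By (8), the eigenvalue $\beta(h-x^*)$ has the sign of $\sigma-\sigma^{\mathtt{TH}}$. The linearization theorem gives both claims. $\blacksquare$

Equation (8) has a direct interpretation. Place an uninfected population at the critical cooperation level. If cooperation starts to rise, it settles at a level where small outbreaks die out. If it starts to fall, it settles at a level where they grow.

**Remark 1.** The instability occurs within the physical state space $[0,1]^2$. Indeed, suppose $x^*<h$. Then $\beta(h-x-(1-x)\mathtt I)\ge c$ for some $c>0$ on a small ball around $(x^*,0)$. By (5), a solution starting in this ball with $\mathtt I(0)>0$ satisfies $\mathtt I(t)\ge\mathtt I(0)e^{ct}$ as long as it stays there, so it must leave.

This also covers $\sigma=\infty$, which [4] defines by the pointwise limit of (1). Near the edge $\mathtt I=0$ we have $\Delta\mathcal U>0$, so the limit is $\dot x=-x$. The only disease-free SLE then has $x^*=0<h$, and it is unstable.

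### B. LAS of $\mathbf z^*_{\mathtt{DFE}}$ without the Payoff Ordering

This subsection is an extension and is not needed for Theorem 1. The condition $\delta_{TR1}\ge\delta_{PS1}$ was used only to make $g'$ negative. We now show that $g'$ is always negative on the interval that matters.

**Theorem 2.** *The conclusions of Theorem 1 hold whenever $1<\mathcal R_0<2$ and $\delta_{TR1},\delta_{PS1}>0$.*

*Proof.* Let $x\in[0,\frac12]$ and put $s:=\sigma D(x)\ge0$. By (4), we have $\delta_{PS1}-\delta_{TR1}\le\delta_{PS1}\le2D(x)$. Hence

$$
g'(x)=\sigma(\delta_{PS1}-\delta_{TR1})\frac{e^{s}}{(1+e^{s})^2}-1\le 2se^{-s}-1\le\frac2e-1<0. \tag{9}
$$

Moreover, $g(0)>0$, and $g(x)\le\frac12-x$ on $[0,1]$ because $\sigma D\geq0$. Thus $g$ has exactly one zero $x^*$ in $[0,1]$, this zero lies in $(0,\frac12]$, and $g'(x^*)<0$. Since $h$ also lies in $(0,\frac12)$, where $g$ is strictly decreasing, (8) holds. The Jacobian argument of Theorem 1 now applies unchanged. $\blacksquare$

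The uniqueness of $x^*$ in Theorem 2 was already known, since $\dot x=g(x)$ is the logit dynamics of a Prisoner's Dilemma. It appears in [5, Theorem 3.1], and it is proved with the $r$-Lambert function in [7, Theorem 4.2]. Inequality (9) gives it directly, together with the sign of the eigenvalue $g'(x^*)$.

## V. Numerical Example

Take the parameters of [4, Table I], namely $\beta=0.75$, $\gamma=0.45$, $\delta_{TR1}=0.3$ and $\delta_{PS1}=0.2$. Then $h=0.4$, $D(h)=0.24$ and $\sigma^{\mathtt{TH}}=\ln(1.5)/0.24\approx1.6894$. The sign test (8) classifies the equilibrium without computing it.

| $\sigma$ | $g(h)$, rounded | Position of $x^*$ | $\mathbf z^*_{\mathtt{DFE}}$ |
|---|---|---|---|
| $0.6894$ | $+0.059$ | $x^*>h$ | LAS |
| $4.6894$ | $-0.155$ | $x^*<h$ | unstable |

Both rows agree with the simulations reported in [4]. If the values of $\delta_{TR1}$ and $\delta_{PS1}$ are exchanged, the payoff ordering fails. Theorem 2 still applies and gives the threshold $\ln(1.5)/0.26\approx1.5595$.

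## VI. Conclusions and Future Work

We proved the rationality threshold of [4] by checking the direction of learning at the critical cooperation level. The argument needs neither differentiability nor monotonicity of the equilibrium as a function of rationality. With inequality (9), it applies whenever $1<\mathcal R_0<2$ and defection is strictly dominant in the absence of infection.

Like the original theorem, our results are local and make no stability claim at $\sigma=\sigma^{\mathtt{TH}}$. The behavior at the threshold and the size of the basin of attraction below it are natural questions for further study.

## References

[1] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[2] J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff, "An oscillating tragedy of the commons in replicator dynamics with game-environment feedback," *Proceedings of the National Academy of Sciences*, vol. 113, no. 47, pp. E7518–E7525, 2016.

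[3] K. Paarporn and C. Eksin, "SIS epidemics coupled with evolutionary social distancing dynamics," in *2023 American Control Conference (ACC)*, 2023, pp. 4308–4313.

[4] U. Maitra, K. Paarporn, and C. Eksin, "SIS epidemic containment under game-theoretic rational learning," arXiv:2610.03173, 2026.

[5] K. Paarporn, "The madness of people: rational learning in feedback-evolving games," in *2024 European Control Conference (ECC)*, 2024, pp. 311–316. Results are numbered as in arXiv:2311.02745.

[6] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[7] R. Gavin, M. Cao, and K. Paarporn, "An analysis of logit learning with the r-Lambert function," arXiv:2409.05044, 2024.
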